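\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\SSD}{\operatorname{SSD}}
\newcommand{\MAJ}{\operatorname{MAJ}}
\newcommand{\XOR}{\operatorname{XOR}}
\newcommand{\nxt}{\operatorname{next}}
\newcommand{\EE}{\mathbb{E}}

\title{The Communication Complexity of Subsequence Containment\\ under Arbitrary Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The letters of a text of length $n$ and a pattern of length $k$ are divided between Alice and Bob, who must decide whether the pattern is a subsequence of the text. For all $n\ge k\ge 12$ and all finite alphabets, we determine the randomized communication complexity under the worst division, up to absolute constant factors. With three or more letters it is $\Theta(1+\log\binom nk)$, however large the alphabet. With two letters it is the same if $n<4k$, but only $\Theta(k\log\log(n/k))$ if $n\ge4k$. Over a fixed alphabet we also determine the deterministic, randomized and quantum complexity of every individual division that cuts the text into at least $4k$ blocks. Finally, for a fixed alphabet, large $k$ and polynomially longer texts, we find the worst-case cost of classifiers that depend on all subsequences of length at most $k$.
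\end{abstract}

\section{Introduction}

A pattern $y$ of length $k$ is a \emph{subsequence} of a text $x$ of length $n$, written $y\preceq x$, if deleting $n-k$ letters of $x$ can produce $y$. Suppose that an adversary hands each of the $n+k$ letters to one of two players. How much must the players communicate to decide whether $y\preceq x$?

DiCicco and Reichman \cite{DR} introduced this question. They showed that $O(k\log n)$ bits suffice for every division, provided that the alphabet has at most $n$ letters. This separates the problem from contiguous matching, which can need $\Omega(n)$ bits for patterns of length two \cite{GGRS}. Their randomized lower bound is $\Omega(k)$, for $n\ge 6k/5$, and it uses the division in which one player holds the whole text. It was therefore unknown whether fragmenting a binary text costs a randomized protocol anything at all. The role of the alphabet was also open, as was the case of a pattern almost as long as the text.

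We answer these questions with matching upper and lower bounds. Over three or more letters, the worst-case cost is the number of bits needed to \emph{write down an occurrence} of the pattern, namely $\log\binom nk$. The players cannot do asymptotically better, and they need not pay for transmitting the letters themselves. Over two letters they can do much better when the pattern is short. Fragmentation still has a price, but the price per pattern letter falls from $\log(n/k)$ to $\log\log(n/k)$. Table~\ref{tab:main} collects the bounds.

\begin{table}[H]
\caption{Complexity under the worst bi-partition, up to absolute constant factors, for $k\ge12$ and an alphabet of size $\sigma$.}
\label{tab:main}
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
 & $n\ge 4k$ & $k\le n<4k$\\
\hline
Deterministic & $k\log(\sigma n/k)$ & $k\log\sigma$\\
\hline
Randomized, $\sigma\ge3$ & $k\log(n/k)$ & $1+\log\binom nk$\\
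\hline
Randomized, $\sigma=2$ & $k\log\log(n/k)$ & $1+\log\binom nk$\\
\hline
\end{tabular}
\end{center}
\end{table}

The bounds for short patterns are not caused by a few exotic divisions. Over a fixed alphabet, once the text is cut into $t\ge4k$ blocks, the order of the complexity depends only on $k$ and $t$. The lengths of the blocks and the ownership of the pattern do not matter, and quantum communication does not help. We also treat classifiers based on many subsequences, which \cite{DR} proposes as a subject for further study.

All of our randomized lower bounds for a single pattern come from one task, in which Bob holds a string $z$ and Alice holds a prefix of $z$. The task can be encoded in three ways. With a third letter serving as a blank, Bob can write $z$ into the text. With two letters and a short pattern he cannot, since a text with many alternations contains every pattern. He can only encode $z$ as a \emph{position} in the text, which explains the second logarithm. With a long pattern he can write $z$ into both strings, and one deleted letter then performs a prefix test.

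\subsection{Definitions}

Logarithms have base two, and $[m]=\{1,\dots,m\}$. The alphabet $\Sigma$ is finite and has size $\sigma\ge2$. A \emph{run} of a string is a maximal interval of equal letters.

\begin{definition}[Subsequence detection]
For $x\in\Sigma^n$ and $y\in\Sigma^k$, let $\SSD^n_k(x,y)=1$ if $y\preceq x$, and $0$ otherwise. Let $S_k(x)$ be the set of subsequences of $x$ of length at most $k$.
\end{definition}

The \emph{greedy scan} reads $x$ from left to right and matches the next letter of $y$ whenever it can. At every moment it has matched the longest prefix of $y$ that is a subsequence of the text read so far. We use two elementary observations. First, removing a common prefix or suffix from $x$ and $y$ does not change whether $y\preceq x$. Second, a binary string with at least $2k$ runs contains $(01)^k$ or $(10)^k$, and hence every binary string of length at most $k$.

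\subsubsection{Communication complexity}

\begin{definition}[Bi-partitions and blocks]
A \emph{bi-partition} $P$ assigns each input position to Alice or to Bob, and is known to both. A \emph{block} of $P$ is a maximal interval of text positions with the same owner. In the \emph{natural} bi-partition, Alice owns $x$ and Bob owns $y$.
\end{definition}

\begin{definition}[Complexity measures]
We write $D_P(f)$, $R_P(f)$ and $Q_P(f)$ for the deterministic, public-coin randomized, and entanglement-assisted quantum communication complexity of $f$ under $P$. Cost is measured on the worst input, both players learn the output, and the last two models may err with probability $1/3$. Thus $Q_P\le R_P\le D_P$. The maxima over all $P$ are denoted by $D_{\max}$, $R_{\max}$ and $Q_{\max}$.
\end{definition}

A nonconstant function costs at least one bit, so asymptotic lower bounds need no proof in ranges where they are bounded. We use the standard bound $D\ge\log\operatorname{rank}$ \cite{KN} and the following published results.

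An \emph{equality protocol} is a deterministic protocol in which each \emph{step} either sends one bit, or tells both players whether a string chosen by Alice equals a string chosen by Bob. Two $m$-bit integers can be compared in $O(\log(2+m))$ steps, by binary search for their longest common prefix.

\begin{fact}[\cite{FRPU,Nisan}; see \cite{HR} for this form]
\label{fact:eq}
A function computed by an equality protocol with at most $c$ steps has a public-coin protocol with error at most $1/10$ and cost $O(c)$.
\end{fact}

\begin{fact}[\cite{LS}]
\label{fact:quantum}
There is an absolute constant $\kappa$ with the following property. For every entanglement-assisted quantum protocol of cost $c$, the acceptance probability on inputs $(u,z)$ equals $2^{\kappa c}\langle\alpha(u),\beta(z)\rangle$ for some real vectors $\alpha(u),\beta(z)$ of norm at most one.
\end{fact}

Let $\MAJ_s$ test whether at least $\lceil s/2\rceil$ of $s$ bits are ones, and let $\XOR_s$ be their parity.

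\begin{fact}[\cite{Paturi}]
\label{fact:degree}
There is $\gamma>0$ such that, for all $s\ge1$, every real polynomial that approximates $\MAJ_s$ or $\XOR_s$ within $2/5$ on $\{0,1\}^s$ has degree at least $\gamma s$.
\end{fact}

\begin{fact}[\cite{CDNT}]
\label{fact:ip}
The inner product modulo $2$ of two $r$-bit vectors has entanglement-assisted quantum communication complexity $\Omega(r)$.
\end{fact}

\subsection{Summary of results}

We begin with a result about each sufficiently fragmented bi-partition.

\begin{theorem}
\label{th:every}
Fix the alphabet. Let $k\ge12$, and let $P$ be any bi-partition with $t\ge4k$ blocks. Then $D_P(\SSD^n_k)=\Theta(k\log(t/k))$, and
\[
R_P(\SSD^n_k),\ Q_P(\SSD^n_k)=
\begin{cases}
\Theta\big(k\log\log(t/k)\big)&\text{if }\sigma=2,\\
\Theta\big(k\log(t/k)\big)&\text{if }\sigma\ge3.
\end{cases}
\]
Each lower bound has an absolute constant and holds for a fixed pattern known to both players.
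\end{theorem}

\begin{proof}[Proof Idea]
In a binary text that misses some pattern, each player's letters change only $O(k)$ times. The greedy scan can then be simulated by $O(k)$ comparisons of block indices, without sending the indices. For the lower bounds we use a periodic pattern as a counter. Each of $\Theta(k)$ intervals advances the counter by an amount that reveals one hard bit, so containment computes the majority of those bits.
\end{proof}

Our main result covers all text lengths and all alphabet sizes.

\begin{theorem}
\label{th:worst}
For all $n\ge k\ge12$ and $\sigma\ge2$,
\[
R_{\max}(\SSD^n_k)=
\begin{cases}
\Theta\big(k\log\log(n/k)\big)&\text{if $\sigma=2$ and $n\ge4k$},\\
\Theta\big(1+\log\binom nk\big)&\text{otherwise},
\end{cases}
\]
and $D_{\max}(\SSD^n_k)=\Theta(k\log(\sigma n/k))$. If $n\ge4k$, then $Q_{\max}(\SSD^n_k)=\Theta(R_{\max}(\SSD^n_k))$. All implied constants are absolute.
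\end{theorem}

\begin{proof}[Proof Idea]
Hashing and equality tests remove the dependence on $\sigma$ from the randomized upper bound. For short patterns the lower bound is Theorem~\ref{th:every}. For long patterns we turn each available deletion into a prefix test, and show that no test can borrow a deletion from another.
\end{proof}

Lastly, call a function $F:\Sigma^n\to\{0,1\}$ a \emph{$k$-piecewise classifier} if $F(x)$ depends only on $S_k(x)$. These are all the Boolean combinations of patterns of length at most $k$. Here $F$ is known to both players and only the text is divided.

\begin{theorem}
\label{th:multi}
Fix $\sigma\ge2$, and let $k\ge12\sigma$ and $n\ge k^{2\sigma}$. The maximum of $R_{\max}(F)$ over all $k$-piecewise classifiers $F$ is
\[
\begin{cases}
\Theta\big(k\log k+k\log\log n\big)&\text{if }\sigma=2,\\
\Theta\big(k^{\sigma-1}\log k+k^{\sigma-1}\log\log n+k^{\sigma-2}\log n\big)&\text{if }\sigma\ge3.
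\end{cases}
\]
The same holds for $Q_{\max}$. The protocol for the upper bound computes all of $S_k(x)$.
\end{theorem}

\begin{proof}[Proof Idea]
A text that misses some pattern splits into at most $k$ pieces over smaller alphabets. Conversely, each extra letter lets a classifier inspect $\Omega(k)$ pieces separately. The three terms come from pieces over one, two and three letters.
\end{proof}

\subsection{Related work}

\subsubsection{Pattern matching}
The closest work is \cite{DR}. Besides the bounds quoted above, it proves a deterministic lower bound of $k\log\sigma$ for the natural bi-partition, and one of order $\log\binom nk$ for an interleaved bi-partition and short patterns. Our deterministic protocol is a small refinement of theirs; our main contribution is to the randomized and quantum models. For contiguous matching with $k\le\sqrt n$, Golovnev et al.\ \cite{GGRS} place the worst-case complexity between $\Omega((n/k)\log\log k)$ and $O((n/k)\log k)$. On the circuit side, Lohrey \cite{Lohrey} recently showed that binary subsequence detection is $\mathrm{NC}^1$-hard.

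\subsubsection{Regular languages}
Tesson and Th\'erien \cite{TT} showed that a fixed regular language with a neutral letter has worst-case randomized complexity $\Theta(1)$, $\Theta(\log\log n)$, $\Theta(\log n)$ or $\Theta(n)$. A letter absent from the pattern is neutral, so a constant binary pattern in a ternary text falls within their theory. Their classification does not give the dependence on $k$, and a binary text has no spare letter.

\subsubsection{Augmented indexing and comparison}
The prefix tasks we reduce from are versions of \emph{augmented indexing}. Lemma~\ref{lem:count} combines a discrepancy estimate, like those known for comparing integers \cite{Viola,BW}, with the composition method of \cite{Sherstov,SZ}. Lemma~\ref{lem:and} is in essence the information tradeoff of Chakrabarti and Kondapally \cite{CK}, combined with a direct sum argument as in \cite{BJKS,BBCR,MMN}. We claim no novelty for these two lemmas, and include short proofs of the forms we need.

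\subsubsection{Multiple subsequences}
Our $k$-piecewise classifiers are Simon's piecewise testable languages \cite{Simon}, restricted to one length. Karandikar, Kufleitner and Schnoebelen \cite{KKS} showed that $S_k(x)$ takes $2^{\Theta(k^{\sigma-1}\log k)}$ values, which accounts for the first term in Theorem~\ref{th:multi}. Bringmann and Chaudhury \cite{BC} studied sketches of $S_k(x)$ when one party holds all of $x$. The recursion on the alphabet in Section~\ref{sec:multi} follows these works and uses H\'ebrard's factorization \cite{Hebrard}. The terms that depend on $n$ are the cost of dividing the text.

\section{Protocols}

\subsection{Deterministic protocols}

\begin{lemma}
\label{lem:det}
If $P$ has $t$ blocks, then $D_P(\SSD^n_k)=O(k\log\sigma+k\log(2+t/k))$.
\end{lemma}

\begin{proof}
The players exchange $y$ and run the greedy scan in phases. At the start of a phase, both know the number $\ell$ of blocks read and the number $j$ of letters matched. They accept if $j=k$.

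Each player finds his or her first block after $\ell$ that contains $y_{j+1}$. They reject if neither has one. Otherwise, let $\ell+g$ be the earlier candidate. For $r=0,1,2,\dots$ each says whether he or she has a candidate at most $\ell+2^r$. At the first positive answer, the candidates in this range are sent with $r$ bits each. This costs $O(\log(1+g))$ bits. The owner of block $\ell+g$ scans it and announces in unary how many letters were matched.

Every completed phase matches a letter, so there are at most $k$ of them, and the unary messages total $O(k)$ bits. The values of $g$ sum to at most $t$. By concavity, $\sum\log(1+g)\le k\log(1+t/k)$.
\end{proof}

\subsection{Randomized protocols for the binary alphabet}

A text position is a \emph{change point} if it is the first text position of its owner, or if its letter differs from the letter at its owner's previous text position. If either player has at least $2k$ change points in a binary text, then the text has at least $2k$ runs and contains every pattern.

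\begin{lemma}
\label{lem:binary}
If $\sigma=2$ and $P$ has $t$ blocks, then $R_P(\SSD^n_k)=O(k\log\log(4+t/k))$.
\end{lemma}

\begin{proof}
By Fact~\ref{fact:eq} it suffices to give an equality protocol with this many steps. The players exchange $y$, and accept if either has at least $2k$ change points. Otherwise, \emph{mark} every block that contains a change point, and give Alice an empty marked block with index $t+1$. There are at most $4k$ marked blocks, and block $1$ is among them. An unmarked block repeats a single letter, namely the last letter of its owner's most recent marked block.

\medskip\noindent\emph{Comparisons.}
Cut $[t+1]$ into at most $k$ intervals, called buckets, of length at most $B=\lceil(t+1)/k\rceil$. Each player announces in unary how many of his or her marked blocks lie in each bucket. This takes $O(k)$ bits and makes the bucket of every marked block public.

Now any number in $[t+1]$ known to one player can be compared with the index of a specified marked block. The holder of the number says whether it lies before, inside or after the bucket of that block. If it lies inside, the players compare the two offsets. A comparison thus takes $O(\log(2+\log B))$ steps. With $O(k)$ comparisons the players merge their lists of marked blocks. Both then know the order of these blocks, although each index may be known only to its owner.

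\medskip\noindent\emph{The scan.}
The players visit the marked blocks in order. Throughout, both know the number $j$ of letters matched and each player's most recent letter (initially $0$). At a marked block, its owner scans it, and announces its last letter and, in unary, the number of new matches.

It remains to pass from a marked block $\ell$ to the next marked block $\ell'$. The owner of $\ell$ forms a hypothetical text in which every block after $\ell$ repeats its owner's most recent letter. This is possible because the block lengths are public. The hypothetical text agrees with $x$ strictly between blocks $\ell$ and $\ell'$. Let $e_i$ be the block in which the greedy scan of this text would match $y_{j+i}$, with $e_i=t+1$ if there is none. The players compare $e_1,e_2,\dots$ with $\ell'$, until some $e_i\ge\ell'$ or the pattern is exhausted. The number of $e_i$ below $\ell'$ is exactly the number of letters that the true scan matches between the two blocks.

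The players accept if $j$ reaches $k$, and reject on reaching block $t+1$ otherwise. Each comparison in the scan either matches a letter or ends a passage between marked blocks. The protocol therefore uses $O(k)$ comparisons and $O(k)$ further bits.
\end{proof}

\subsection{Randomized protocols for arbitrary alphabets}

Under the natural bi-partition the next bound is immediate: Bob sends a hash of $y$, and Alice tries all $\binom nk$ subsequences. This fails in general, since no player need know any of these strings.

\begin{lemma}
\label{lem:any}
For every alphabet and every $P$, we have $R_P(\SSD^n_k)=O(1+\log\binom nk)$.
\end{lemma}

\begin{proof}
Let $d=n-k$, and suppose first that $d\le n/2$. Given public intervals of $x$ and $y$ of equal length, the players can test in $O(1)$ steps whether their contents agree. Each checks the aligned pairs that he or she owns entirely, and one equality query checks all the other pairs. This settles $d=0$.

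For $d\ge1$, the greedy scan alternates between maximal stretches of matches, possibly empty, and single skipped letters. The players jump over each stretch, in the manner of \cite{LV}. Its length $g$ is found with $O(\log(2+g))$ tests by doubling and binary search. They reject at the $(d+1)$-st skip. There are at most $d+1$ stretches, of total length at most $k$, so the number of steps is
\[
O\Big((d+1)\log\Big(2+\frac{k}{d+1}\Big)\Big)=O\Big(d\log\frac nd\Big)=O\Big(\log\binom nk\Big).
\]
Fact~\ref{fact:eq} completes this case.

Now suppose that $k<n/2$. Cut the text into at most $k$ buckets of at most $B=\lceil n/k\rceil$ positions. In each phase the players find the first occurrence of the next pattern letter $c$ in the unread part of the current bucket, or learn that there is none. A phase matches a letter or finishes a bucket, so there are at most $2k$ phases.

In a phase, the owner of $c$ sends the offset of the first such occurrence among his or her own positions, if one exists. This player also sends $h(c)$, where $h:\Sigma\to[B]$ is a fresh public random function. The other player goes in order through his or her unread positions $i$ in the bucket with $h(x_i)=h(c)$. For each, the offset is sent and $x_i=c$ is tested by an equality query, until a test succeeds. The earlier of the occurrences found by the two players is the answer.

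The expected number of failed tests in a phase is at most $B\cdot(1/B)=1$. So the procedure is always correct and takes $O(k\log B)$ steps in expectation. Stop it after ten times this bound, and apply Fact~\ref{fact:eq} for each choice of the hash functions. The error is at most $1/5$, and the cost is $O(k\log(n/k))=O(\log\binom nk)$.
\end{proof}

\section{Lower bounds for short patterns}

\subsection{Counting next bits}

Suppose that Bob holds $z\in\{0,1\}^m$, and Alice holds a string $u$ that is promised to be a proper, possibly empty, prefix of $z$. Let $\nxt(u,z)$ be the bit of $z$ that follows $u$.

\begin{lemma}
\label{lem:count}
There is a constant $m_0\ge16$ such that the following holds for all $m\ge m_0$, $s\ge1$ and $f\in\{\MAJ_s,\XOR_s\}$. Computing $f(\nxt(u^1,z^1),\dots,\nxt(u^s,z^s))$ requires $\Omega(s\log m)$ qubits, even with entanglement.
\end{lemma}

\begin{proof}
Take a protocol of cost $c$, with vectors $\alpha,\beta$ as in Fact~\ref{fact:quantum}. Choose all $z^i\in\{0,1\}^m$ and $p_i\in[m]$ uniformly and independently, and let $u^i$ be the first $p_i-1$ bits of $z^i$. Then the vector $w=(z^1_{p_1},\dots,z^s_{p_s})$ of next bits is uniform. Let $h(w)$ be the acceptance probability conditioned on $w$. It is within $1/3$ of $f(w)$, and its Fourier coefficients are
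\[
\hat h(S)=2^{\kappa c}\,\EE\Big[\langle\alpha(u),\beta(z)\rangle\prod_{i\in S}(-1)^{z^i_{p_i}}\Big].
\]

To bound $\hat h(S)$, fix $z^i$ and $p_i$ for $i\notin S$. For $p\in[m]^S$, define a vector-valued function of the remaining strings by
\[
F_p(z)=\alpha(u)\prod_{i\in S}(-1)^{z^i_{p_i}},
\]
where $u$ is determined by $z$ and $p$. If $p\ne p'$, we may assume that $p_i<p'_i$ for some $i\in S$. Flipping bit $p'_i$ of $z^i$ negates $F_{p'}$ and leaves $F_p$ unchanged. Hence $\EE_z\langle F_p,F_{p'}\rangle=0$, and so $\EE_z\|\EE_pF_p(z)\|^2\le m^{-|S|}$. The Cauchy--Schwarz inequality now gives
\[
|\hat h(S)|\le2^{\kappa c}m^{-|S|/2}.
\]

Delete from $h$ all terms with $|S|\ge\gamma s$. By Fact~\ref{fact:degree}, this changes some value of $h$ by more than $2/5-1/3=1/15$. Therefore $2^s2^{\kappa c}m^{-\gamma s/2}>1/15$, which yields $\kappa c>\frac\gamma2s\log m-s-4$. This is at least $\frac\gamma4s\log m$ once $\frac\gamma4\log m_0\ge5$.
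\end{proof}

\subsection{Periodic patterns as counters}

Fix a word $w$, and consider the greedy scan for the pattern $www\cdots$. We say that a string \emph{advances $w$ by $r$} if the scan of that string matches exactly $w^r$, with no partial copy left over. Advances add under concatenation.

\begin{prop}
\label{prop:ternary}
Consider a text interval on which the bi-partition has at least $2m+3$ blocks. Without communication, the players can fill it with letters from $\{0,1,2\}$ so that it advances $01$ by $1+\nxt(u,z)$.
\end{prop}

\begin{proof}
Choose positions $a_1<b_1<\dots<a_{m+1}<b_{m+1}$, where Alice owns each $a_q$ and Bob owns each $b_q$. Let $p=|u|+1$. Alice writes $0$ at $a_p$ and $a_{p+1}$. Bob writes $1$ at $b_{m+1}$ and at every $b_q$ with $q\le m$ and $z_q=1$. All other positions receive $2$.

The first letter matched is the $0$ at $a_p$. If $z_p=1$, the scan matches the $1$ at $b_p$, the $0$ at $a_{p+1}$, and one later $1$. If $z_p=0$, it skips $a_{p+1}$ and matches one later $1$. In both cases no zeros remain.
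\end{proof}

The binary construction has no blank letter available. It must also work for arbitrary block lengths, including those for which no player owns two adjacent positions.

\begin{prop}
\label{prop:binary}
Consider a text interval on which the bi-partition has at least $45N$ blocks. Let Alice hold $a\in[N]$ and Bob hold $b\in[N]$. Without communication, they can fill the interval with bits so that it advances $1100$ by $3$ if $a\le b$, and by $2$ otherwise.
\end{prop}

\begin{proof}
Form $2N+3$ disjoint groups of nine consecutive blocks. In each group we choose two \emph{sites}.
\begin{itemize}
\item The \emph{pair} is two positions with the same owner and at most one position between them. If the second block has length at least two, take its first two positions. Otherwise take the two neighbours of its only position.
\item The \emph{single} is one position of the sixth or seventh block, owned by the player who does not own the pair.
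\end{itemize}
The fourth, fifth, eighth and ninth blocks contain no site. So every site is immediately followed by at least two positions that belong to no site.

In some $N+2$ of the groups, the pairs have the same owner. Number these groups from left to right. To \emph{activate} a site is to write ones in it; every other position of the interval receives $0$. If Alice owns the pairs, she activates pair $a$ and Bob activates single $b$. If Bob owns the pairs, he activates pair $N+1-b$ and Alice activates single $N+1-a$. Either way, this pair precedes this single exactly when $a\le b$. In addition, single $N+1$ and pair $N+2$ are always activated.

The scan reaches each active site in one of two states. It is \emph{empty} if no letter of the current copy of $1100$ is matched, and \emph{half} if only the first $1$ is matched. Zeros are skipped in both states. An active site and the two zeros after it act as follows.
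\begin{itemize}
\item From the empty state, a pair completes one copy and returns to empty, while a single leads to half.
\item From the half state, either site completes one copy and returns to empty. The second $1$ of a pair is skipped, because at most one $0$ separates it from the first and the scan needs two.
\end{itemize}
If $a\le b$, the active sites are pair, single, single, pair, and they complete three copies. Otherwise they are single, pair, single, pair, and they complete two. Both sequences end in the empty state.
\end{proof}

\begin{table}[H]
\caption{The two cases of Proposition~\ref{prop:binary}, with surplus zeros omitted. Matched letters are underlined.}
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|cccc|c|}
\hline
 & \multicolumn{4}{c|}{Active sites} & Copies of $1100$\\
\hline
$a\le b$ & \underline{1100} & \underline{1}00 & \underline{100} & \underline{1100} & 3\\
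\hline
$a>b$ & \underline{1}00 & \underline{1}1\underline{00} & \underline{1}00 & \underline{1}1\underline{00} & 2\\
\hline
\end{tabular}
\end{center}
\end{table}

Proposition~\ref{prop:binary} also encodes a next bit. Take $N=2^m$, let $a-1$ have the $m$-bit binary expansion $u10\cdots0$, and let $b-1$ have the expansion $z$. Since $u$ is a prefix of $z$, we have $a\le b$ if and only if $\nxt(u,z)=1$. The interval then advances $1100$ by $2+\nxt(u,z)$.

\subsection{Proof of Theorem~\ref{th:every}}

\begin{proof}
The upper bounds are Lemmas~\ref{lem:det} and~\ref{lem:binary}. For the lower bounds, let $T_0=45\cdot2^{m_0}$. If $t-k<T_0$, then $t$ and $k$ are bounded and there is nothing to prove. Otherwise set
\[
s=\min\Big\{\Big\lfloor\frac k{12}\Big\rfloor,\Big\lfloor\frac{t-k}{T_0}\Big\rfloor\Big\},
\qquad
T=\Big\lfloor\frac{t-k}s\Big\rfloor.
\]
Since $t-k\ge3t/4\ge3k$, we have $s=\Theta(k)$ and $T\ge\max\{T_0,t/k\}$.

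We will use a pattern $y'$ of some length $k'\le12s\le k$. Set $y=0^{k-k'}y'$ and $x=0^{k-k'}x'$, so that $y\preceq x$ if and only if $y'\preceq x'$. The bi-partition has at least $t-k$ blocks on the positions of $x'$. Cut these positions into $s$ intervals with at least $T$ blocks each.

\medskip\noindent\emph{Three letters.}
Let $m=\lfloor(T-3)/2\rfloor\ge m_0$, and fill the $i$-th interval from $(u^i,z^i)$ by Proposition~\ref{prop:ternary}. With $y'=(01)^{s+\lceil s/2\rceil}$, containment equals the majority of the $s$ next bits. Lemma~\ref{lem:count} gives $Q_P=\Omega(s\log m)=\Omega(k\log(t/k))$.

\medskip\noindent\emph{Two letters.}
Let $m=\lfloor\log(T/45)\rfloor\ge m_0$ and $N=2^m$, and fill the intervals by Proposition~\ref{prop:binary}. With $y'=(1100)^{2s+\lceil s/2\rceil}$, containment again equals the majority of the next bits. Hence $Q_P=\Omega(s\log m)=\Omega(k\log\log(t/k))$.

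\medskip\noindent\emph{Deterministic protocols.}
Use the binary construction with arbitrary $a_i,b_i\in[N]$ and with $y'=(1100)^{3s}$. Containment holds if and only if $a_i\le b_i$ for all $i$. The matrix of this function is the $s$-th tensor power of an invertible triangular $N\times N$ matrix, so it has rank $N^s$. Thus $D_P\ge sm=\Omega(k\log(t/k))$.
\end{proof}

\section{Lower bounds for long patterns}

The preceding constructions leave most of the text unmatched, so they do not apply when $n-k$ is small. In that range we reduce from a conjunction of prefix tests.

\subsection{Conjunctions of prefix tests}

\begin{lemma}
\label{lem:and}
Let $m\ge16$ and $s\ge1$. Bob holds $z^1,\dots,z^s\in\{0,1\}^m$, and Alice holds nonempty binary strings $u^1,\dots,u^s$ of length at most $m$. Deciding whether every $u^i$ is a prefix of $z^i$ has randomized complexity $\Omega(s\log m)$.
\end{lemma}

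\begin{proof}
After a constant number of repetitions, we have a protocol of cost $c$ and error at most $1/10$ whose last bit is its output. Let $\rho$ be its public coins and $\Pi$ its transcript. Independently for each $i$, let $Z^i$ be uniform and let $U^i$ be its prefix of a uniform length in $[m]$.

\medskip\noindent\emph{Isolating one test.}
Put $W^i=(\rho,U^{<i},Z^{>i})$. Given $(Z^i,W^i)$, the strings $Z^{<i}$ are independent of $U^i$. Conditioning on them therefore cannot decrease $I(\Pi;U^i\mid Z^i,W^i)$, and the chain rule gives
\[
\sum_iI(\Pi;U^i\mid Z^i,W^i)\le\sum_iI(\Pi;U^i\mid Z^1,\dots,Z^s,U^{<i},\rho)\le H(\Pi\mid\rho)\le c.
\]
Symmetrically, $\sum_iI(\Pi;Z^i\mid U^i,W^i)\le c$. So for some $i$, writing $U,Z,W$ for $U^i,Z^i,W^i$,
\begin{equation}
\label{eq:sum}
A+B\le2c/s,\qquad\text{where }A=I(\Pi;U\mid Z,W)\text{ and }B=I(\Pi;Z\mid U,W).
\end{equation}

Given $W=w$, Alice can sample $U^{>i}$ and Bob can sample $Z^{<i}$, privately and independently. They can thus run the protocol with any pair $(u,z)$ in coordinate $i$. All other tests pass, so this decides whether $u$ is a prefix of $z$, with error at most $1/10$ on average over $w$. By the rectangle property, the probability of a transcript $\pi$ has the form $\alpha_{w,\pi}(u)\beta_{w,\pi}(z)$ with nonnegative factors.

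For a string $v$ of length at most $m$, let $b_{w,\pi}(v)$ be the average of $\beta_{w,\pi}(z)$ over the extensions $z$ of $v$. Call a position $q\in[m]$ \emph{skewed} for $(w,\pi,z)$ if one of $b_{w,\pi}(z_{<q}0)$ and $b_{w,\pi}(z_{<q}1)$ is more than twice the other. Let $L=|U|$, and let $M$ be the number of positions $q>L$ that are skewed for $(W,\Pi,Z)$.

\medskip\noindent\emph{Position $L$ is usually skewed.}
Given $W=w$ and $U=u$, the transcript $\pi$ has probability $\alpha_{w,\pi}(u)b_{w,\pi}(u)$. Let $u'$ be $u$ with its last bit flipped. If Bob instead received a uniform extension of $u'$, then $\pi$ would have probability $\alpha_{w,\pi}(u)b_{w,\pi}(u')$, and accepting would be an error. Whether $L$ is skewed depends only on $(w,\pi,u)$, and if it is not, then $b_{w,\pi}(u)\le2b_{w,\pi}(u')$. Hence the probability that the protocol accepts while $L$ is not skewed is at most $2/10$. It rejects with probability at most $1/10$. So $L$ is skewed with probability at least $0.7$.

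\medskip\noindent\emph{Few later positions are skewed.}
Given $(W,U)$, the bits $Z_q$ with $q>L$ are uniform and independent. Given also $\Pi$, the law of $Z$ is proportional to $\beta_{W,\Pi}$ on the extensions of $U$. So, given $(W,U,\Pi,Z_{<q})$ with $q>L$, the bit $Z_q$ has odds $b_{W,\Pi}(Z_{<q}0):b_{W,\Pi}(Z_{<q}1)$. If $q$ is skewed, its entropy is at most that of a coin of bias $1/3$, which is below $0.92$. The chain rule gives $B\ge0.08\,\EE M$, so $\EE M\le13B$.

\medskip\noindent\emph{The transcript reveals much of $L$.}
When $L$ is skewed, it is the $(M+1)$-st skewed position from the right, so it is determined by $(W,\Pi,Z)$ and $M$. The unary code shows that $H(M)\le1+\EE M$. Spending one more bit to say whether $L$ is skewed, we get
\[
H(L\mid W,\Pi,Z)\le1+H(M)+0.3\log m\le2+13B+0.3\log m.
\]
Now $L$ is uniform and independent of $(W,Z)$, and given $Z$ it carries the same information as $U$. Thus $A=\log m-H(L\mid W,\Pi,Z)$, and
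\[
A+13B\ge0.7\log m-2\ge0.2\log m.
\]
Together with \eqref{eq:sum}, this gives $c\ge(s\log m)/130$.
\end{proof}

\subsection{One deletion per test}

\begin{prop}
\label{prop:long}
Suppose that $1\le s\le n-k$ and $s(2m+5)\le k$. Then the problem of Lemma~\ref{lem:and} reduces, without communication, to binary $\SSD^n_k$ under some bi-partition.
\end{prop}

\begin{proof}
Consider first one pair $(u,z)$, and let $p=|u|$. Alice extends $u$ to a string $v$ of length $m+1$ by repeating the complement of its last bit. Define
\begin{align*}
X&=v_1z_1\,v_2z_2\cdots v_mz_m\,v_{m+1},\\
Y&=z_1v_1\,z_2v_2\cdots z_mv_m.
\end{align*}
In both strings, Alice owns the letters of $v$ and Bob owns those of $z$. We claim that $Y\preceq X$ if and only if $u$ is a prefix of $z$.

If $u$ is a prefix of $z$, the first $2p$ letters of $X$ and $Y$ agree. Since $v_{p+1}=\dots=v_{m+1}$, deleting $v_{p+1}$ from $X$ leaves $Y$. Conversely, suppose that deleting position $r$ of $X$ leaves $Y$. If $r\le2p$, then $Y_{2p}=X_{2p+1}$, which says that $v_p=v_{p+1}$ and is false. So $r>2p$. The first $2p$ letters then agree, and $u$ is a prefix of $z$.

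For the $i$-th pair, form these strings and put $X^i=01\,X\,01$ and $Y^i=01\,Y\,01$. They have lengths $2m+5$ and $2m+4$, and $Y^i\preceq X^i$ if and only if $Y\preceq X$. Next we claim that
\begin{equation}
\label{eq:concat}
Y^1\cdots Y^s\preceq X^1\cdots X^s\quad\Longleftrightarrow\quad Y^i\preceq X^i\text{ for every }i.
\end{equation}
Only the forward direction needs proof. Take an occurrence of $Y^1\cdots Y^s$, and let $i(2m+5)+\delta_i$ be the text position matched to the last letter of $Y^i$. Set $\delta_0=0$.
\begin{itemize}
\item If $\delta_{i-1}\ge0$, then $\delta_i\ge0$. Otherwise $Y^i$ would be a subsequence of $X^i$ without its last letter. That string has the same length as $Y^i$ but ends in $0$.
\item If $\delta_{i-1}>0$, then $\delta_i>0$. Otherwise $Y^i$ would be a subsequence of $X^i$ without its first letter. That string has the same length as $Y^i$ but begins with $1$.
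\end{itemize}
Since $\delta_s\le0$, every $\delta_i$ is zero. This proves \eqref{eq:concat}.

Finally, append $k-s(2m+4)\ge1$ zeros to both strings, and then $n-k-s$ ones to the text. The lengths are now $k$ and $n$. The appended ones cannot be used, as the pattern ends in $0$, and the appended zeros are then a common suffix. So the answer is unchanged. Give all constant letters to Alice.
\end{proof}

\subsection{Proof of Theorem~\ref{th:worst}}

\begin{proof}
Every bi-partition has at most $n$ blocks, so Lemmas~\ref{lem:det}, \ref{lem:binary} and~\ref{lem:any} give all the upper bounds.

Suppose that $n\ge4k$. Then $\log\binom nk=\Theta(k\log(n/k))$. The randomized and quantum lower bounds follow from Theorem~\ref{th:every} for the bi-partition that alternates owners, which has $n$ blocks.

Suppose that $n<4k$, and let $d=n-k$. If $d=0$ or $k<37$, the claimed randomized bound is a constant. Otherwise set
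\[
s=\min\{d,\lfloor k/37\rfloor\},\qquad m=\lfloor(k/s-5)/2\rfloor\ge16.
\]
Proposition~\ref{prop:long} and Lemma~\ref{lem:and} give $R_{\max}=\Omega(s\log m)$. If $s=d$, then $n/d<4k/s\le4(2m+7)$, so $\log\binom nk\le d\log(en/d)=O(s\log m)$. If $s<d$, then $s=\Omega(n)$, while $\log\binom nk\le n$. The bound follows in both cases.

For deterministic protocols, $D_{\max}\ge k\log\sigma$, since the communication matrix of the natural bi-partition has rank $\sigma^k$ \cite{DR}. This suffices when $n<4k$. When $n\ge4k$, Theorem~\ref{th:every} also gives $\Omega(k\log(n/k))$, and the larger of the two bounds is $\Omega(k\log(\sigma n/k))$.
\end{proof}

\section{Multiple subsequences}
\label{sec:multi}

\subsection{Computing all binary subsequences}

\begin{lemma}
\label{lem:all}
Let $w$ be the content of a public interval of the text, and suppose that both players know two letters that include all letters of $w$. Then an equality protocol computes $S_k(w)$ in $O(k\log k+k\log\log n)$ steps, for $n,k\ge4$.
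\end{lemma}

\begin{proof}
Define change points within $w$. If at any time $w$ is found to have at least $2k$ runs, then $S_k(w)$ consists of all strings of length at most $k$ over the two letters, and the players stop. In particular, we may assume that each player has fewer than $2k$ change points. They merge their lists with $O(k)$ comparisons of positions, and announce the letter at each change point.

Let $e$ be a change point, and let $e'$ be the next one, or the position just after $w$. The owner of $e$ forms the hypothetical continuation in which neither player changes letter again. It agrees with $w$ on $[e,e')$. The players compare the starting positions of its runs with $e'$, one at a time, until one is at least $e'$ or none remains. They also know whether $e$ starts a run of $w$, since they know its letter and the letter of the preceding run. Each comparison finds a run or finishes an interval $[e,e')$. So after $O(k)$ comparisons, either the players have stopped, or each run boundary of $w$ is known to a designated player.

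For each run, one more comparison decides whether its length is at least $k$. If not, the players announce its two boundaries modulo $k$, which reveals the length. Both now know $w$ with every run truncated to $k$ letters. Truncation preserves $S_k(w)$, because an occurrence uses at most $k$ letters of any run. In total there are $O(k)$ comparisons, of $O(\log\log n)$ steps each, and $O(k\log k)$ further bits.
\end{proof}

\subsection{Proof of Theorem~\ref{th:multi}}

\begin{proof}
\emph{Upper bound.}
Let $C_\tau$ be the number of steps needed to compute $S_k(w)$, where $w$ occupies a public interval and its letters lie in a public set $\Gamma$ of size $\tau$. Lemma~\ref{lem:all} bounds $C_2$.

Let $\tau\ge3$. By announcing their first occurrences of each letter, the players find the shortest prefix of $w$ that contains all of $\Gamma$, or learn a letter that $w$ misses. This takes $O(\log n)$ bits. They remove the prefix and repeat. If $k$ prefixes are removed, then $S_k(w)$ contains every string over $\Gamma$ of length at most $k$.

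Otherwise, note that the last letter of each removed prefix occurs nowhere else in that prefix. So $w$ consists of at most $k$ public intervals, each missing a known letter of $\Gamma$, separated by known letters. The sets $S_k$ of these intervals determine $S_k(w)$. Hence
\[
C_\tau\le kC_{\tau-1}+O(k\log n),
\]
and $C_\sigma=O(k^{\sigma-2}C_2+k^{\sigma-2}\log n)$ for $\sigma\ge3$. Apply Fact~\ref{fact:eq} once, to the whole protocol.

\medskip\noindent\emph{Lower bound.}
Let $r=\lfloor k/(2\sigma)\rfloor\ge6$ and $h=\lfloor k/2\rfloor$. If a letter $\#$ occurs in none of $v,w_1,\dots,w_r$, then
\[
\#^{i-1}\,v\,\#^{r-i+1}\preceq w_1\#w_2\#\cdots w_r\#\quad\Longleftrightarrow\quad v\preceq w_i,
\]
because all $r$ copies of $\#$ must be matched. Start from $r^{\sigma-\tau}$ strings over $\tau$ letters, called \emph{pieces}, and combine them by this rule $\sigma-\tau$ times, with a new separator each time. The resulting text $x$ has at most $2r^{\sigma-\tau}$ separators. Each level lengthens a pattern by $r$, and $(\sigma-\tau)r\le k/2$. Therefore $S_k(x)$ determines $S_h(w)$ for every piece $w$. We prove a lower bound for each term of the theorem separately, which suffices up to a factor of three. We may assume that $n$ exceeds any given constant.

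For $\tau=1$, group all but the last one or two pieces into consecutive pairs $0^c,0^{h-c}$, where $0\le c\le h$. A pair and the separators inside it occupy a fixed interval. Give these intervals alternately to Alice and Bob. They and the separators take at most $r^{\sigma-1}(h+2)\le n$ positions, so the remaining pieces can pad the text to length $n$. Each player can now encode $\Omega(k^{\sigma-1}\log k)$ arbitrary bits in the numbers $c$, and $S_k(x)$ determines all of them. The inner product of the two bit strings is thus computed by a $k$-piecewise classifier, and Fact~\ref{fact:ip} gives the first term.

For $\tau=2$, let each piece consist of $s'=\lfloor k/24\rfloor\ge1$ intervals filled by Proposition~\ref{prop:binary}. There are $s'r^{\sigma-2}\le k^{\sigma-1}\le\sqrt n/k$ intervals. So we can make the total length $n$ and give each interval at least $\sqrt n$ positions with alternating owners. Each interval then encodes a next bit with $m=\Theta(\log n)$. The patterns $(1100)^j$ with $j\le3s'$ have length at most $h$, and they determine the sum of the next bits in a piece. The parity of all the next bits is therefore computed by a $k$-piecewise classifier. Lemma~\ref{lem:count} gives $\Omega(k^{\sigma-1}\log\log n)$.

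For $\tau=3\le\sigma$, do the same with Proposition~\ref{prop:ternary} and the patterns $(01)^j$ for $j\le2s'$. There are $s'r^{\sigma-3}$ intervals, and $m=\Theta(\sqrt n)$. Lemma~\ref{lem:count} gives $\Omega(k^{\sigma-2}\log n)$.
\end{proof}

\section{Future directions}

Three cases remain open. First, Theorem~\ref{th:every} does not cover bi-partitions with fewer than $4k$ blocks. There the cost over a fixed alphabet is $O(k)$, but it depends on who owns the pattern. Second, Lemma~\ref{lem:and} is a classical lower bound, and we have not determined the quantum complexity when $n-k$ is much smaller than $n$. Third, our protocols are highly interactive, and we do not know the best tradeoff between rounds and bits. It would also be useful to interpolate between Theorems~\ref{th:worst} and~\ref{th:multi}, by finding the cost of classifiers built from a prescribed number of patterns.

\begin{thebibliography}{BBCR13}
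\small

\bibitem[BBCR13]{BBCR} B.~Barak, M.~Braverman, X.~Chen, and A.~Rao. How to compress interactive communication. \emph{SIAM J. Comput.}, 2013.

\bibitem[BC18]{BC} K.~Bringmann and B.~R. Chaudhury. Sketching, streaming, and fine-grained complexity of (weighted) LCS. In \emph{FSTTCS}, 2018.

\bibitem[BJKS04]{BJKS} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.}, 2004.

\bibitem[BW16]{BW} M.~Braverman and O.~Weinstein. A discrepancy lower bound for information complexity. \emph{Algorithmica}, 2016.

\bibitem[CDNT98]{CDNT} R.~Cleve, W.~van Dam, M.~Nielsen, and A.~Tapp. Quantum entanglement and the communication complexity of the inner product function. In \emph{Quantum Computing and Quantum Communications}, 1998.

\bibitem[CK11]{CK} A.~Chakrabarti and R.~Kondapally. Everywhere-tight information cost tradeoffs for augmented index. In \emph{APPROX/RANDOM}, 2011.

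\bibitem[DR21]{DR} M.~DiCicco and D.~Reichman. The learning and communication complexity of subsequence containment. arXiv:2112.13399, 2021.

\bibitem[FRPU94]{FRPU} U.~Feige, P.~Raghavan, D.~Peleg, and E.~Upfal. Computing with noisy information. \emph{SIAM J. Comput.}, 1994.

\bibitem[GGRS19]{GGRS} A.~Golovnev, M.~G\"o\"os, D.~Reichman, and I.~Shinkar. String matching: communication, circuits, and learning. In \emph{APPROX/RANDOM}, 2019.

\bibitem[H\'eb91]{Hebrard} J.-J. H\'ebrard. An algorithm for distinguishing efficiently bit-strings by their subsequences. \emph{Theoret. Comput. Sci.}, 1991.

\bibitem[HR24]{HR} N.~Harms and A.~Riazanov. Better boosting of communication oracles, or not. In \emph{FSTTCS}, 2024.

\bibitem[KKS15]{KKS} P.~Karandikar, M.~Kufleitner, and Ph.~Schnoebelen. On the index of Simon's congruence for piecewise testability. \emph{Inform. Process. Lett.}, 2015.

\bibitem[KN97]{KN} E.~Kushilevitz and N.~Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.

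\bibitem[Loh26]{Lohrey} M.~Lohrey. Compressed subsequence checking is PSPACE-complete. arXiv:2609.14490, 2026.

\bibitem[LS09]{LS} N.~Linial and A.~Shraibman. Lower bounds in communication complexity based on factorization norms. \emph{Random Structures Algorithms}, 2009.

\bibitem[LV88]{LV} G.~M. Landau and U.~Vishkin. Fast string matching with $k$ differences. \emph{J. Comput. Syst. Sci.}, 1988.

\bibitem[MMN14]{MMN} F.~Magniez, C.~Mathieu, and A.~Nayak. Recognizing well-parenthesized expressions in the streaming model. \emph{SIAM J. Comput.}, 2014.

\bibitem[Nis93]{Nisan} N.~Nisan. The communication complexity of threshold gates. In \emph{Combinatorics, Paul Erd\H{o}s is Eighty}, 1993.

\bibitem[Pat92]{Paturi} R.~Paturi. On the degree of polynomials that approximate symmetric Boolean functions. In \emph{STOC}, 1992.

\bibitem[She11]{Sherstov} A.~A. Sherstov. The pattern matrix method. \emph{SIAM J. Comput.}, 2011.

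\bibitem[Sim75]{Simon} I.~Simon. Piecewise testable events. In \emph{Automata Theory and Formal Languages}, 1975.

\bibitem[SZ09]{SZ} Y.~Shi and Y.~Zhu. Quantum communication complexity of block-composed functions. \emph{Quantum Inf. Comput.}, 2009.

\bibitem[TT05]{TT} P.~Tesson and D.~Th\'erien. Complete classifications for the communication complexity of regular languages. \emph{Theory Comput. Syst.}, 2005.

\bibitem[Vio15]{Viola} E.~Viola. The communication complexity of addition. \emph{Combinatorica}, 2015.

\end{thebibliography}

\end{document}
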